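# A SHORT PROOF OF THE EXACT RATIO FOR LEARNING-AUGMENTED ONLINE ACKNOWLEDGMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) determined the competitive ratio of $\text{Augmented}_{\text{Alarm}}(\lambda)$, an algorithm for maximum-latency acknowledgment with next-arrival predictions, for every value of the prediction error. Their upper bound takes six cases, two of which split again, and their lower bound takes three families of inputs.

We give a simpler, self-contained proof of the same theorem. One inequality, valid for every alarm length, replaces the case analysis. It shows that the algorithm pays at most $1+\lambda$ times the cost of obeying the predictions, and at most $1+1/\lambda$ times the optimum. The error matters only through the cost of obeying the predictions. One family of inputs gives tightness for all errors.

Separately, we show that the accompanying claim of Pareto-optimality among all deterministic algorithms is false, and we prove it for memoryless alarm algorithms.

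## 1 INTRODUCTION

A receiver that postpones an acknowledgment may cover several packets with one message, but it keeps those packets waiting. In the *maximum-latency* version of this problem (Dooly et al., 2001), a message costs $\rho$ plus $1-\rho$ times the age of the oldest packet it covers.

Anonymous (2026), henceforth *the source paper*, supplies the receiver with a forecast of each next arrival, accurate to within $\eta$. Its main theorem states that the algorithm $\text{Augmented}_{\text{Alarm}}(\lambda)$ has competitive ratio exactly

$$CR(\eta,\lambda)=\begin{cases}\dfrac{(1+\lambda)\rho}{\rho-\eta(1-\rho)} & \text{if } \eta\le(1-\lambda)\dfrac{\rho}{1-\rho},\\[2ex] 1+\dfrac1\lambda & \text{otherwise.}\end{cases}\tag{1}$$

The original proof locates each arrival relative to the alarm and the break-even time, and then asks how large the error must be in each position. We separate the alarm from the error by comparing with Trust, the algorithm that obeys the forecasts. The comparison of the alarm with Trust does not involve $\eta$, and the comparison of Trust with the optimum does not involve $\lambda$.

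**Contributions.**

- We prove the upper bound in (1) for all $\rho,\lambda\in(0,1)$ and all $\eta$, with no additive constant (Theorem 5.1). It follows from two short lemmas (Section 4) and needs no description of the optimal schedule.
- We prove the matching lower bound with a single construction (Theorem 5.2).
- We give a counterexample to Theorem 5.4 of the source paper and prove a restricted version of it (Section 6). The proof of (1) is independent of this part.

## 2 Related Work

**Online acknowledgment.** The problem, the Alarm family and the lookahead rule behind Trust are due to Dooly et al. (2001). The algorithm studied here and formula (1) are due to the source paper (Theorems 5.1 and 5.2 there). We keep its division of cost among packets, and our lower bound merges the first two of its three constructions.

**Ski rental with predictions.** Between consecutive arrivals, the algorithm is a continuous version of the deterministic ski-rental rule of Purohit et al. (2018). Their Theorem 2.2 is the closest earlier analysis we know. It treats robustness separately and then uses five cases for the error-dependent bound. The resulting error coefficient, $1/(1-\lambda)$, is too large to give (1). Our Lemma 4.2 is a multiplicative form of their Lemma 2.1. Benomar & Perchet (2025) study the smoothness of a generalization of this rule.

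**Comparison with a predicted solution.** Measuring an algorithm against the cost of following its advice is an established idea; see Bamas et al. (2020). For line aggregation with additive delays, Lu et al. (2026) put separate factors on the service cost and the delay cost of the advice.

**Our focus.** Lemma 4.1 is the familiar break-even estimate, except that its two factors are kept apart instead of being replaced by their maximum. Our contribution is the observation that this form, composed with the bound for Trust, already gives the exact curve (1). No cited result is used in the proofs.

## 3 Model and Preliminaries

Packets arrive at times $a_1<\dots<a_n$, and we set $a_{n+1}=\infty$. A packet is *pending* from its arrival until it is acknowledged, which must eventually happen. An acknowledgment clears all pending packets. It costs $\rho+(1-\rho)L$, where $L$ is the age of the oldest of them and $\rho\in(0,1)$ is fixed.

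**Predictions and performance measures.** At time $a_j$ the algorithm is given a prediction $\hat a_{j+1}$, where $\infty$ forecasts the end of the input. The error is $\eta=\max_{1\le j\le n}|\hat a_{j+1}-a_{j+1}|$, with $|\infty-\infty|=0$. The competitive ratio at error $\eta$ is the supremum of $\text{ALG}/\text{OPT}$ over inputs with that error, where ALG is the algorithm's cost and OPT is the optimal offline cost. *Consistency* is this ratio at $\eta=0$, and *robustness* is its supremum over $\eta\in[0,\infty]$.

**Notation.** From now on, time is measured in units of $\rho/(1-\rho)$ and cost in units of $\rho$. An acknowledgment then costs $1+L$, the error becomes $\varepsilon=\eta(1-\rho)/\rho$, and (1) reads

$$CR(\eta,\lambda)=\frac{1+\lambda}{\max\{\lambda,\,1-\varepsilon\}}.$$

The true and predicted gaps after packet $j$ are $g_j=a_{j+1}-a_j$ and $\hat g_j=\hat a_{j+1}-a_j$.

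**Cost per packet.** A schedule pays $1$ for each acknowledgment, and pays at rate $1$ whenever some packet is pending. Let $\text{ALG}(j)$ and $\text{OPT}(j)$ be the amounts paid during $[a_j,a_{j+1})$. In this interval, any schedule either sends an acknowledgment or leaves packet $j$ pending throughout. Hence

$$\text{OPT}(j)\ge\min\{1,g_j\}.\tag{2}$$

## 4 Alarm Family of Algorithms

At time $a_j$, an *alarm algorithm* chooses a length $d_j$. It acknowledges at time $a_j+d_j$ unless the next packet has arrived by then.

**Lemma 4.1.** *If $d_j=d\in(0,\infty)$, then*

$$\text{ALG}(j)\le\min\Big\{(1+d)\cdot 1,\ \Big(1+\frac1d\Big)\cdot g_j\Big\}.$$

*Proof.* The waiting cost is at most $w=\min\{d,g_j\}$. The alarm rings only if $w=d$, so the acknowledgment cost is at most $w/d$. The sum $(1+1/d)\,w$ is the stated minimum. □

The treatment of ties does not matter here. If an alarm may ring exactly at $a_{j+1}$, charge that acknowledgment to packet $j$, and the same proof applies.

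The numbers $1$ and $g_j$ are the prices of two actions: acknowledging at once, and waiting for the next packet. Trust takes the action predicted to be cheaper, so it pays

$$T_j=\begin{cases}1&\text{if }\hat g_j>1,\\ g_j&\text{if }\hat g_j\le1.\end{cases}$$

**Lemma 4.2.** *If $\varepsilon<1$, then $(1-\varepsilon)\,T_j\le\min\{1,g_j\}$.*

*Proof.* There is nothing to prove unless Trust takes the strictly dearer action. In that event $T_j\ge1$, and $1$ lies between $g_j$ and $\hat g_j$. Therefore $T_j-\min\{1,g_j\}=|g_j-1|\le\varepsilon\le\varepsilon T_j$. □

## 5 Augmented$_{\text{Alarm}}(\lambda)$: The Exact Ratio

Fix $\lambda\in(0,1)$. In our units, the algorithm of the source paper is as follows.

**Augmented$_{\text{Alarm}}(\lambda)$ Algorithm**

- **Short Alarm.** If $\hat g_j>1$, take $d_j=\lambda$.
- **Long Alarm.** If $\hat g_j\le1$, take $d_j=1/\lambda$.

### 5.1 Competitive Analysis

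**Theorem 5.1.** $CR(\eta,\lambda)\le(1+\lambda)/\max\{\lambda,1-\varepsilon\}$.

*Proof.* For either alarm, the two factors in Lemma 4.1 are $1+\lambda$ and $1+1/\lambda$, and the smaller factor $1+\lambda$ multiplies the price that Trust pays. Hence

$$\text{ALG}(j)\le\frac{1+\lambda}{\lambda}\min\{1,g_j\}\qquad\text{and}\qquad \text{ALG}(j)\le(1+\lambda)\,T_j .$$

When $\varepsilon<1$, Lemma 4.2 bounds the last expression by $\frac{1+\lambda}{1-\varepsilon}\min\{1,g_j\}$. Take the better bound, apply (2), and sum over $j$. □

**Theorem 5.2.** $CR(\eta,\lambda)\ge(1+\lambda)/\max\{\lambda,1-\varepsilon\}$.

*Proof.* Take any $g>\max\{\lambda,1-\varepsilon\}$. Release $n\ge2$ packets at spacing $g$, with predictions $\hat a_{j+1}=a_{j+1}+\varepsilon$. Every alarm is short because $g+\varepsilon>1$, and every alarm rings because $g>\lambda$. Thus $\text{ALG}=n(1+\lambda)$. A single acknowledgment at $a_n$ shows that $\text{OPT}\le1+(n-1)g$. Let $n\to\infty$, and then let $g$ decrease to $\max\{\lambda,1-\varepsilon\}$. □

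This completes the proof of (1).

**Consistency–Robustness Tradeoff.** The two ends of the curve, $\varepsilon=0$ and $\varepsilon\ge1-\lambda$, give Corollary 5.3 of the source paper.

**Corollary 5.3.** *Augmented$_{\text{Alarm}}(\lambda)$ has consistency $1+\lambda$ and robustness $1+1/\lambda$.*

**Smoothness.** The proof also explains the shape of the curve between these ends. Obeying the predictions loses a factor of at most $1/(1-\varepsilon)$, and hedging with an alarm loses a further factor of at most $1+\lambda$. In return, the alarm caps the total loss at $1+1/\lambda$.

## 6 Limitations of the Pareto-Optimality Claim

Theorem 5.4 of the source paper asserts that every deterministic algorithm with consistency at most $1+\lambda$ has robustness at least $1+1/\lambda$. Its proof uses a two-packet input, but omits the final acknowledgment from both the online and the offline cost. The statement itself fails.

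**Proposition 6.1** (Appendix §A.1)**.** *For every $\lambda\in(0,1)$, some deterministic algorithm has consistency at most $1+\lambda$ and robustness at most $1+\frac{2}{1+\lambda}<1+\frac1\lambda$.*

**Proof sketch.** An algorithm can abandon the predictions once they have misled it. It then pays for at most one premature acknowledgment, while the optimum always pays for its final one.

The claimed tradeoff does hold for a single ski-rental instance (see Wei & Zhang, 2020). Antoniadis et al. (2021) observed that it can be beaten on sequences of instances when an additive constant is allowed; Proposition 6.1 needs no such constant. The ski-rental argument still applies to *memoryless* alarm algorithms, meaning those in which $d_j$ is a fixed function of $\hat g_j$. This class contains $\text{Augmented}_{\text{Alarm}}(\lambda)$.

**Proposition 6.2** (Appendix §A.2)**.** *A memoryless alarm algorithm with consistency at most $1+\lambda$ has robustness at least $1+1/\lambda$.*

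### AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

### REPRODUCIBILITY STATEMENT

Sections 3–5 contain the entire proof of (1). The appendix concerns only Section 6. There are no experiments.

# A Omitted Proofs

## A.1 Proof of Proposition 6.1

*Proof.* Call packet $i$ *misleading* if $g_i\le1<\hat g_i$. Whether this holds is known by time $a_{i+1}$. Consider the alarm algorithm that takes $d_j=\lambda$ if $\hat g_j>1$ and no earlier packet was misleading, and takes $d_j=1$ otherwise. As in Section 4, an arrival at the instant of an alarm cancels that alarm.

With exact predictions, no packet is misleading. The algorithm pays $1+\lambda$ when $g_j>1$ and pays $g_j$ when $g_j\le1$. By (2), its consistency is at most $1+\lambda$.

Now let the predictions be arbitrary. The bound $\text{ALG}(j)\le2\min\{1,g_j\}$ holds when $d_j=1$, by Lemma 4.1. It also holds when $d_j=\lambda$ and either $g_j\le\lambda$ (the cost is $g_j$) or $g_j>1$ (the cost is $1+\lambda$). If this covers every packet, then $\text{ALG}\le2\,\text{OPT}$.

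Any remaining packet $j$ has $d_j=\lambda$ and $\lambda<g_j\le1$. It is the first misleading packet, so it is unique, and it costs $1+\lambda\le2g_j+(1-\lambda)$. Since $g_n=\infty$, we have $j\ne n$, and (2) gives $\text{OPT}\ge g_j+1\ge1+\lambda$. Therefore

$$\text{ALG}\le2\,\text{OPT}+(1-\lambda)\le\Big(2+\frac{1-\lambda}{1+\lambda}\Big)\text{OPT}=\Big(1+\frac2{1+\lambda}\Big)\text{OPT}.\qquad\square$$

Lemma 4.3 of the source paper also considers discarding predictions, and reports an unbounded ratio. In its proof, the algorithm keeps obeying predictions after they have failed, so that argument does not apply to the algorithm above.

## A.2 Proof of Proposition 6.2

*Proof.* Let $d$ be the alarm length chosen when $\hat g_j=\infty$. On a single packet with a correct prediction, the ratio is $1+d$, so $d\le\lambda$. Now release $n$ packets at spacing $g>d$, with every prediction equal to $\infty$. The algorithm pays $n(1+d)$, while $\text{OPT}\le1+(n-1)g$. Letting $n\to\infty$ and then $g\downarrow d$ shows that the robustness is at least $1+1/d\ge1+1/\lambda$, where $1/0=\infty$. □
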